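\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\om}{\mathrm{o}}
\newcommand{\sh}{\mathrm{s}}
\newcommand{\bl}{\mathrm{b}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\m}{\textnormal{m}}
\newcommand{\cond}{c_{\textnormal{cond}}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Finite-range optimization misses the detection threshold in sparse block models with equal expected degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a sparse stochastic block model with the Erd\H{o}s--R\'enyi graph of the same average degree $c$. We assume that all communities have the same expected degree and that any two of them can share a neighbour. Let $c_*$ be the information-theoretic threshold for telling the two models apart. We prove that every unconstrained optimization problem with finitely many labels and real payoffs of bounded range has an interval $(c_*,c_*+\epsilon)$ on which no test based on its optimal value succeeds. The same holds for every monadic second-order property. There are also such intervals on which the expected minimum bisections agree to $O(\sqrt n)$ and, for each fixed $k$, on which the sets of edge-count matrices of $k$-partitions agree to $o(n)$. The proof needs neither the value of $c_*$ nor the order of the transition. As an application, for every $q\geq3$ the graph $G(n,c/n)$ remains $q$-colourable with high probability strictly beyond the condensation threshold.
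\end{abstract}

\section{Introduction}
Graph limit theory compares large graphs through optimization. One asks for the largest cut, the smallest bisection, the ground state energy of a spin system, or the set of all quotients with $k$ parts, and regards two graphs as close when the answers are close. For graphs with $\Theta(n)$ edges, Bollob\'as and Riordan \cite{BR11} studied metrics of this kind alongside a probabilistic notion. Two random graph models are \emph{essentially equivalent} if they can be coupled so that the samples differ, up to isomorphism, in $o(n)$ edges on average. Otherwise they are \emph{essentially different}.

Hirst \cite{Hir19} considered the planted bisection with edge probabilities $(c\pm\delta)/n$ and coupled it to $G(n,c/n)$ within $O(\sqrt n)$ edits whenever $\delta<\sqrt c$. In that range every Lipschitz graph parameter has the same mean in both models up to $O(\sqrt n)$. He asked where the minimum bisections begin to differ, and raised the possibility of a second phase transition. Behind this lies a general question. When a planted structure first becomes detectable, does some fixed optimization problem notice? We show that the answer is no for a very large class of problems and of block models.

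Throughout, a \emph{block model} is a positive probability vector $\pi$ on $[q]$ together with a symmetric nonnegative matrix $\psi\not\equiv1$ such that
\begin{equation}\label{eq:assume}
\sum_l\pi_l\psi(i,l)=1\quad\text{and}\quad\sum_l\psi(i,l)\pi_l\psi(l,j)>0\qquad\text{for all }i,j.
\end{equation}
Under $\P=\P_{n,c}$, the vertices of $[n]$ receive independent types $\sigma_v\sim\pi$, and each edge $uv$ is then present independently with probability $c\psi(\sigma_u,\sigma_v)/n$. We write $\Q=\Q_{n,c}$ for the law of $G(n,c/n)$. The first condition in \eqref{eq:assume} makes the expected degrees equal; without it the degree sequence distinguishes $\P$ from $\Q$ at every $c$. The second holds whenever $\psi$ is positive, and also for planted $q$-colouring with $q\geq3$.

We say that a statistic $f(G)$ \emph{fails at $c$} if the total variation distance between its laws under $\P$ and $\Q$ stays bounded away from $1$ as $n\to\infty$. Equivalently, no test based on $f(G)$ has vanishing error, even along a subsequence. The \emph{detection threshold} is
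\[ c_*=\sup\{c:\text{the whole graph $G$ fails at }c\}. \]
Deleting edges at random shows that $G$ fails at every $c<c_*$. It is known that $0<c_*<\infty$ (see \cite{BMNN16}). For the planted bisection with $\lambda=\delta/c\in(0,1)$ fixed, $c_*$ is the Kesten--Stigum bound $\lambda^{-2}$ \cite{MNS15}. With more communities it can be strictly smaller than that bound \cite{BMNN16}.

For the symmetric $q$-community models with $\psi>0$, Mossel, Sly and Sohn \cite[Theorem 1.1]{MSS24} show that $c_*$ is the weak recovery threshold, and that above it there are tests with exponentially small error along a subsequence. The relative entropy is then $\Omega(n)$ along that subsequence. Since the log-likelihood ratio is Lipschitz, these models are essentially different from $\Q$ for every $c>c_*$.

Fix a finite set $\Sigma$ of labels and a radius $r\geq1$. Let $\phi$ be any real function of the isomorphism class of a rooted $\Sigma$-labelled graph. The associated \emph{finite-range optimum} is
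\[ f(G)=\max_{\tau:V(G)\to\Sigma}\ \sum_{v}\phi\big(B_r(v),\tau\big), \]
where $B_r(v)$ is the induced ball of radius $r$ rooted at $v$. Examples are the maximum $k$-cut, the independence number, the domination number (up to sign), and the ground state energy of any finite spin system with finite interactions. The payoff may depend arbitrarily on the ball. In particular it may reweight vertices by their degrees or count non-backtracking walks of bounded length.

Our argument uses only one feature of these problems. A \emph{bare path} is a path all of whose vertices have degree two in the graph. Call a real graph invariant $f$ \emph{periodic} if there are integers $L\geq2$, $h\geq1$ and a real $\mu$ with the following property: in any graph, subdividing $h$ times an edge of a bare path with $L$ vertices adds exactly $\mu$ to $f$. Genus and treewidth, for instance, are periodic with $\mu=0$.

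\begin{thm}\label{thm:main}
Fix a block model satisfying \eqref{eq:assume}. Let each of $f_1,\dots,f_m$ be a finite-range optimum, the indicator of a monadic second-order property, or any other periodic invariant. Then there is $\epsilon>0$ such that $(f_1,\dots,f_m)$ fails at every $c<c_*+\epsilon$.

Suppose in addition that $f_i$ is Lipschitz in the edit distance, or is a finite-range optimum with $|\phi|$ bounded by a polynomial in the size of the ball. Then for these $c$,
\[ \left|\E_\P f_i-\E_\Q f_i\right|=O(\sqrt n). \]
\end{thm}

The second result treats objectives with global constraints. Write $\m(G)$ for the minimum bisection. A partition of $V(G)$ into $k$ possibly empty classes gives a symmetric $k\times k$ matrix counting the edges within and between the classes. Let $\Mc_k(G)$ be the set of these matrices.

\begin{thm}\label{thm:part}
Fix a block model satisfying \eqref{eq:assume} and an integer $k\geq2$. There is $\epsilon>0$ such that the following hold for every $c<c_*+\epsilon$.
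\begin{enumerate}
\item[(a)] If $G\sim\P$ and $H\sim\Q$, then the Hausdorff distance between $\Mc_k(G)/n$ and $\Mc_k(H)/n$ tends to $0$ in probability.
\item[(b)] $\left|\E_\P\m-\E_\Q\m\right|=O(\sqrt n)$.
\end{enumerate}
\end{thm}

Part (a) gives a single interval for all continuous functions of the normalized matrix. These include the modularity and the degree-corrected profile likelihood with at most $k$ classes. For the planted bisection, part (b) shows that the minimum bisections do not separate at $\delta=\sqrt c$, whatever the ratio $\delta/c\in(0,1)$.

Theorem \ref{thm:main} can also be used to transfer a planted solution to $G(n,c/n)$ after the two models have become distinguishable. The \emph{condensation threshold} $\cond(q)$ is the largest degree up to which the number of $q$-colourings of $G(n,c/n)$ is $q^n(1-1/q)^{cn/2}e^{o(n)}$ with high probability. It was determined for all $q\geq3$ in \cite{CKPZ18}. The cavity method predicts that colourings continue to exist beyond it \cite{KMRSZ07}, although the second moment method applied to their number cannot pass this point.

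\begin{thm}\label{thm:col}
For every $q\geq3$ there is $\epsilon_q>0$ such that $G(n,c/n)$ is $q$-colourable with high probability whenever $c<\cond(q)+\epsilon_q$.
\end{thm}

For $q=3$ this already follows from the bound $4.03$ of Achlioptas and Moore \cite{AM03}, because $\cond(3)\leq4$. To our knowledge, for each $q\geq4$ the best published lower bound on the colourability threshold was $\cond(q)$ itself (see \cite{CKM20}). For hypergraph $2$-colouring with large edges, Coja-Oghlan and Zdeborov\'a \cite{CZ12} went past condensation by a different method.

The closest antecedent of our argument is due to Moitra, Perry and Wein \cite{MPW16}. They showed that a monotone adversary acting at vertices of degree two strictly raises the recovery threshold for two communities. A gap above the Kesten--Stigum bound was predicted for a semidefinite relaxation in \cite{JMRT16}. For three communities, \cite{CKLS24} finds uninformative near-optimal solutions just above that bound, under a numerically supported assumption. Our proof follows the scheme which Aizenman and Grimmett \cite{AG91} introduced for strict inequalities between critical points: we compare the effects of two perturbations. Periodicity is a weak form of the finite integer index property from the theory of graph reductions \cite{BF01}.

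\section{Preliminaries}
\subsection{Affinity and concentration}
For probability measures $\mu,\nu$ and a statistic $X$ with finitely many values, the \emph{Hellinger affinity} is
\[ \rho(\mu,\nu;X)=\sum_x\sqrt{\mu(X=x)\,\nu(X=x)}. \]
The total variation distance lies between $1-\rho$ and $\sqrt{1-\rho^2}$. So $X$ fails exactly when $\liminf\rho(\P,\Q;X)>0$. We use three standard facts.
\begin{itemize}
\item Applying the same random map under both measures cannot decrease $\rho$.
\item If a function $F$ of $X$ has the same law under both measures, then $\rho$ is the average of the conditional affinities given $F$.
\item The property $\liminf\rho>0$ is preserved when one sequence of measures is replaced by a mutually contiguous sequence.
\end{itemize}

Call $f$ \emph{tame} if, for some constants $r\geq1$ and $C$, deleting an edge $uv$ from a graph changes $f$ by at most $C|B_r(u)|^C$. Lipschitz functions are tame. So are finite-range optima with polynomially bounded payoffs, since every ball of radius $r$ affected by the deletion lies inside $B_{2r}(u)$. The next lemma is a slight extension of the concentration argument in \cite{Hir19}.

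\begin{lem}\label{lem:means}
If $f$ is tame, then $\var f=O(n)$ under $\P$ and $\Q$. Suppose also that a statistic $X$ fails at $c$, and that $|f(G)-f(H)|=O(1)$ uniformly over pairs with $X(G)=X(H)$. Then $|\E_\P f-\E_\Q f|=O(\sqrt n)$.
\end{lem}

\begin{proof}
Generate $G$ from the types and one uniform variable for each pair, so that $G\subseteq G^+\sim G(n,c\max\psi/n)$. All moments of the size of a ball of fixed radius in $G^+$ are bounded, even after conditioning on one edge. Resampling a type therefore changes $f$ by an amount with bounded second moment. Resampling the variable of a pair has an effect only if that pair is an edge of $G^+$ before or afterwards. This has probability $O(1/n)$, and the conditional second moment of the change is again bounded. The Efron--Stein inequality \cite{Ste86} gives $\var f=O(n)$.

Since $X$ fails, for large $n$ we can couple $G\sim\P$ and $H\sim\Q$ so that $X(G)=X(H)$ with probability at least a constant $\theta>0$. By Chebyshev's inequality, with probability greater than $1-\theta$ both $f(G)$ and $f(H)$ are within $O(\sqrt n)$ of their means. These two events intersect.
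\end{proof}

\subsection{Stochastic block models}
Put $p=c/n$ and $\Lambda=\max\psi\geq1$. Define $\psi_1=\psi$ and $\psi_{k+1}(i,j)=\sum_l\psi_k(i,l)\pi_l\psi(l,j)$. The spectral theorem gives
\begin{equation}\label{eq:spec}
\psi_k(i,j)=1+\sum_a\lambda_a^k\,\xi_a(i)\xi_a(j),
\end{equation}
where the $\xi_a$ are orthonormal in $L^2(\pi)$ with mean zero, and we keep only the terms with $\lambda_a\neq0$. By \eqref{eq:assume} we have $|\lambda_a|<1$, and $0<\min\psi_2\leq\psi_k\leq\Lambda$ for $k\geq2$. For any $S\subseteq[n]$ and any graph $F$ on $S$, expanding the logarithm gives
\begin{equation}\label{eq:nonedge}
\log\prod_{zz'\notin E(F)}\frac{1-p\psi(\sigma_z,\sigma_{z'})}{1-p}
=-\frac p2\sum_a\lambda_a\Big(\sum_{z\in S}\xi_a(\sigma_z)\Big)^2+O\Big(1+\frac{|E(F)|}n\Big),
\end{equation}
where the product is over the non-adjacent pairs in $S$.

We will set aside a small set $S$ of vertices and write $F=G[S]$. It is convenient to make the types in different components of $F$ exactly independent. Define a law $\P^*$ as follows.
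\begin{enumerate}
\item Sample $F$ with independent edges of probability $p$.
\item Independently for each component $K$ of $F$, sample its types with probability
\[ Z_K^{-1}\prod_{z\in K}\pi_{\sigma_z}\prod_{zz'\in E(K)}\psi(\sigma_z,\sigma_{z'}). \]
If the normalizing constant $Z_K$ vanishes, use independent types instead.
\item Sample the types outside $S$ independently from $\pi$, and then all remaining edges as under $\P$.
\end{enumerate}
If $K$ is a tree, then $Z_K=1$ and its types form a stationary Markov chain indexed by $K$. In particular each of them has law $\pi$.

\begin{lem}\label{lem:aux}
Suppose that $|S|\leq sn$, where $sc\Lambda<1$. Then $\P$ and $\P^*$ are mutually contiguous. The same holds if $[n]$ is replaced by any subset containing $S$, with $p$ unchanged.
\end{lem}

\begin{proof}
Under both laws $F$ is dominated by a subcritical Erd\H{o}s--R\'enyi graph. Hence with high probability each component has at most one cycle. The number $\nu(F)$ of vertices in components with a cycle is tight, and so are $|E(F)|/n$ and $\sum_K|K|^2/n$.

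The density of $\P$ with respect to $\P^*$, as laws of the types and the graph, is $\prod_KZ_K$ times the product in \eqref{eq:nonedge}. If $K$ has a single cycle, of length $k$, then $Z_K=\sum_i\pi_i\psi_k(i,i)\in[\min\psi_2,\Lambda]$. So $\log\prod_KZ_K$ is tight under both laws. The sum $\sum_{z\in S}\xi_a(\sigma_z)$ has second moment at most $n$ under $\P$. Under $\P^*$ its second moment given $F$ is $O(\sum_K|K|^2+\nu(F)^2)$. By \eqref{eq:nonedge}, the logarithm of the density is tight under both laws, which gives mutual contiguity. The vertices outside $S$ played no part.
\end{proof}

\subsection{Switches}
A \emph{pattern} is a finite tree with marked vertices $x,y,y'$ such that
\[ d:=\dist(x,y)+2\ \text{ is even},\qquad d':=\dist(x,y')+2>d. \]
We allow $x=y$. Given $s\in(0,1)$, let $S=\{1,\dots,\lfloor sn\rfloor\}$ and $U=[n]\setminus S$. A component $K$ of $F=G[S]$ which is isomorphic to the pattern tree is called a \emph{copy}. For every possible copy we fix an isomorphism in advance, so that it has marked vertices $x,y,y'$.

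For any component $K$, let $Y_K$ be the set of edges between $K$ and $U$. A copy is a \emph{switch} if, for some $u<v$ in $U$, the set $Y_K$ is one of
\[ J_{uv}=\{xu,\,yv\},\qquad J'_{uv}=\{xu,\,y'v\}. \]
All of these sets are distinct. A switch joins $u$ to $v$ by a path of length $d$ in the first position, and of length $d'$ in the second. Let $\overline Y_K$ be $Y_K$ with each $J_{uv}$ identified with $J'_{uv}$. Let $\overline G$ be $G$ with $Y_K$ replaced by $\overline Y_K$ for every copy. Thus $\overline G$ records everything except the positions of the switches.

All three theorems rest on the following strict inequality.

\begin{thm}\label{thm:key}
For every block model satisfying \eqref{eq:assume} and every pattern, there are $s,\epsilon>0$ such that $\overline G$ fails at every $c<c_*+\epsilon$.
\end{thm}

\section{Proofs}
To prove Theorem \ref{thm:key}, we start from a degree slightly above $c_*$ and remove $\eta n$ vertices of $S$, which brings the graph below the threshold. We then put these vertices back while forgetting the positions of the switches. The first operation lowers the affinity and the second raises it. Both rates are controlled by the same quantity, a weighted mean square overlap. When $\eta$ is small the gain pays for the loss, and we never have to estimate the overlap itself.

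We may assume that $c\in[c_*,2c_*]$. Constants called $C$ depend only on the block model and the pattern, and may change from line to line. It is important that they do not depend on $s$. For a large number $A$, let $\P^A$ be $\P^*$ conditioned on
\begin{equation}\label{eq:bal}
\Big|\sum_{u\in U}\xi_a(\sigma_u)\Big|\leq A\sqrt n\qquad\text{for all }a.
\end{equation}
This event is independent of $F$ and has probability at least $1-q/A^2$. Constants which may depend on $A$ carry it as a subscript.

Condition on $F$ under both $\P^A$ and $\Q$, and write $\sigma$ for the types in $U$. The variables $G[U]$ and $(Y_K)_K$ are independent under $\Q$. Under $\P^A$ they are independent given $\sigma$. A \emph{view} $\Oc$ consists of $G[U]$ and, for each component $K$, one of the following:
\begin{itemize}
\item nothing, in which case $K$ is \emph{omitted};
\item the set $Y_K$, in which case $K$ is \emph{shown};
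\item if $K$ is a copy, the class $\overline Y_K$, in which case $K$ is \emph{blurred}.
\end{itemize}
Let $\mathcal L$ be the likelihood ratio of the view. Let $\langle\cdot\rangle$ denote the average over independent samples $\sigma,\sigma'$ from the posterior given the view. Define
\[ R_{ab}=\frac1n\sum_{u\in U}\xi_a(\sigma_u)\xi_b(\sigma'_u),\qquad |R|^2=\sum_{a,b}R_{ab}^2\leq C, \]
and
\[ \rho(\Oc)=\E_\Q\sqrt{\mathcal L},\qquad\Psi(\Oc)=\E_\Q\left[\sqrt{\mathcal L}\,\langle|R|^2\rangle\right]. \]
Outcomes with $\mathcal L=0$ contribute zero. Note that $\rho(\Oc)$ is the conditional affinity of the view given $F$. Once a component $K$ is specified, we write $\Oc^\om$, $\Oc^\sh$ and $\Oc^\bl$ for the views obtained from $\Oc$ by omitting, showing and blurring $K$.

\begin{lem}\label{lem:one}
There is a constant $C_1\geq1$, depending only on the block model and the pattern, with the following property. For every $A$, all large $n$, and every $F$, view $\Oc$ and component $K$:
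\begin{enumerate}
\item[(i)] $\rho(\Oc^\sh)\geq C_1^{-|K|}\rho(\Oc^\om)$;
\item[(ii)] if $K$ is a tree, then $\rho(\Oc^\om)-\rho(\Oc^\sh)\leq C_1^{|K|}\,\Psi(\Oc)$;
\item[(iii)] if $K$ is a copy, then $\rho(\Oc^\bl)-\rho(\Oc^\sh)\geq C_1^{-1}\Psi(\Oc)-C_A\,\rho(\Oc)/n$.
\end{enumerate}
\end{lem}

\begin{proof}
In this proof $\mathcal L$ and $\langle\cdot\rangle$ always refer to $\Oc^\om$. Let $\Oc'$ be $\Oc^\sh$ or $\Oc^\bl$. Let $w=w(\sigma,J)$ be the likelihood ratio, given $\sigma$, of the extra observation $J$ in $\Oc'$. Put $w'=w(\sigma',J)$, and let $\E_J$ average over $J$ under $\Q$, so that $\E_Jw=1$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\rho(\Oc')=\E_\Q\left[\sqrt{\mathcal L}\;\E_J\langle w\rangle^{1/2}\right],\qquad
\Psi(\Oc')=\E_\Q\left[\sqrt{\mathcal L}\;\E_J\frac{\langle|R|^2ww'\rangle}{\langle w\rangle^{3/2}}\right].
\end{equation}

\emph{Step 1: no edges.} The outcome $J=\emptyset$ has $\Q$-probability at least $e^{-2c|K|}$, and $e^{-2c\Lambda|K|}\leq w(\sigma,\emptyset)\leq e^{2c|K|}$. Keeping only this outcome in \eqref{eq:bayes} gives
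\begin{equation}\label{eq:lower}
\rho(\Oc')\geq C^{-|K|}\rho(\Oc^\om),\qquad\Psi(\Oc')\geq C^{-|K|}\Psi(\Oc^\om).
\end{equation}
This proves (i).

\emph{Step 2: the cost of showing a tree.} Suppose that $K$ is a tree and is shown. Let $\E_K$ average over two independent samples $(\sigma_z)$, $(\sigma'_z)$ of the types in $K$. Summing over each potential edge separately, we get
\[ \E_J\,ww'=\E_K\prod_{z\in K,\,u\in U}\left(1+\frac p{1-p}\big(\psi(\sigma_z,\sigma_u)-1\big)\big(\psi(\sigma'_z,\sigma'_u)-1\big)\right). \]
Each factor is the mean of a product of likelihood ratios, so it is nonnegative. By \eqref{eq:spec} the product is at most $e^W$, where
\[ W=\frac c{1-p}\sum_{z\in K}\sum_{a,b}\lambda_a\lambda_b\,\xi_a(\sigma_z)\xi_b(\sigma'_z)R_{ab}. \]
Since $\sigma_z$ and $\sigma'_z$ are independent with law $\pi$, we have $\E_KW=0$. Also $|W|\leq C|K||R|$ and $e^W\leq1+W+W^2e^{|W|}$. Hence $\E_J\,ww'\leq1+C^{|K|}|R|^2$, and so
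\begin{equation}\label{eq:chi}
\E_J\big(\langle w\rangle-1\big)^2\leq C^{|K|}\langle|R|^2\rangle,\qquad\E_Jw^2\leq C^{|K|}.
\end{equation}
Blurring replaces $w$ by a conditional expectation. By Jensen's inequality, \eqref{eq:chi} therefore holds for a blurred copy too.

For $t\geq0$ we have $1-\sqrt t\leq\frac12(1-t)+\frac12(t-1)^2$. Taking $t=\langle w\rangle$ in \eqref{eq:bayes} gives $\rho(\Oc^\om)-\rho(\Oc^\sh)\leq C^{|K|}\Psi(\Oc^\om)$. The view $\Oc$ is one of $\Oc^\om,\Oc^\sh,\Oc^\bl$, so \eqref{eq:lower} now gives (ii).

\emph{Step 3: a copy changes $\Psi$ by a bounded factor.} Let $K$ be a copy, so that $|K|$ is a constant. Split the inner expectation in the formula for $\Psi(\Oc')$ into two parts. The outcomes with $\langle w\rangle\geq1/2$ contribute at most $2^{3/2}\langle|R|^2\,\E_J\,ww'\rangle\leq C\langle|R|^2\rangle$, by Cauchy--Schwarz and \eqref{eq:chi}. On the other outcomes the integrand is at most $C\langle w\rangle^{1/2}\leq C$. Their probability is at most $C\langle|R|^2\rangle$, by Chebyshev's inequality and \eqref{eq:chi}. Thus
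\begin{equation}\label{eq:upper}
\Psi(\Oc')\leq C\,\Psi(\Oc^\om).
\end{equation}

\emph{Step 4: the gain from blurring.} Let $K$ be a copy, and let $w$ refer to the shown view. By \eqref{eq:spec} and \eqref{eq:bal}, every type $i$ satisfies $\sum_{u\in U}(\psi(i,\sigma_u)-1)=O_A(\sqrt n)$. So when $Y_K$ has two edges, the absent edges between $K$ and $U$ contribute a factor $1+O_A(n^{-1/2})$ to the likelihood ratio, whatever the types in $K$. Averaging over these types gives
\begin{align*}
w(\sigma,J_{uv})&=\psi_d(\sigma_u,\sigma_v)+O_A(n^{-1/2}),\\
w(\sigma,J'_{uv})&=\psi_{d'}(\sigma_u,\sigma_v)+O_A(n^{-1/2}).
\end{align*}
Let $\alpha_{uv}$ and $\beta_{uv}$ be the posterior averages of these two quantities. They lie in $[0,2\Lambda]$ for large $n$. The outcomes $J_{uv}$ and $J'_{uv}$ have the same $\Q$-probability $\omega=p^2(1-p)^{|K||U|-2}\geq1/(Cn^2)$. Blurring therefore increases $\E_J\langle w\rangle^{1/2}$ by
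\begin{equation}\label{eq:gain}
\omega\sum_{u<v}\left(2\sqrt{\frac{\alpha_{uv}+\beta_{uv}}2}-\sqrt{\alpha_{uv}}-\sqrt{\beta_{uv}}\right)\geq\frac1{Cn^2}\sum_{u<v}(\alpha_{uv}-\beta_{uv})^2,
\end{equation}
because the square root is strongly concave on $[0,2\Lambda]$.

Put $\Delta=\psi_d-\psi_{d'}$. By \eqref{eq:spec}, $\Delta(i,j)=\sum_a\gamma_a\xi_a(i)\xi_a(j)$ with $\gamma_a=\lambda_a^d(1-\lambda_a^{d'-d})$. Every $\gamma_a$ is strictly positive, since $d$ is even and $0<|\lambda_a|<1$. Consequently
\[ \frac1{n^2}\sum_{u,v\in U}\langle\Delta(\sigma_u,\sigma_v)\rangle^2=\Big\langle\sum_{a,b}\gamma_a\gamma_bR_{ab}^2\Big\rangle\geq C^{-1}\langle|R|^2\rangle. \]
The terms with $u=v$ contribute $O(1/n)$ to the left side. Moreover $(\alpha_{uv}-\beta_{uv})^2\geq\frac12\langle\Delta(\sigma_u,\sigma_v)\rangle^2-C_A/n$. Substituting in \eqref{eq:gain} and then in \eqref{eq:bayes} yields
\[ \rho(\Oc^\bl)-\rho(\Oc^\sh)\geq C^{-1}\Psi(\Oc^\om)-C_A\,\rho(\Oc^\om)/n. \]
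Now (iii) follows from \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
We choose the constants in the order $C_1,s,b,\eta,A$. Take $s\in(0,1/2)$ so that $sc\Lambda<1$ and $escC_1\leq1/2$ for all $c\leq2c_*$. The expected number of copies in $F$ is linear in $n$, and its variance is $O(n)$. So there is $b>0$ such that, for each $c\in[c_*,2c_*]$, there are at least $2bn$ copies with high probability. Set
\[ \eta=\min\left\{\frac s2,\ \frac b{3C_1^2}\right\}. \]
We show that $\overline G$ fails whenever $c_*\leq c<c_*/(1-\eta)$. For $c<c_*$ there is nothing to prove.

Fix $T\subset S$ with $|T|=\lceil\eta n\rceil$. Call a component of $F$ \emph{new} if it meets $T$, and \emph{old} otherwise. Let $\Oc_0$ be the view which shows the old components and omits the new ones.

\emph{The initial view.} The graph $G-T$ has $n_0=n-|T|$ vertices and degree parameter $cn_0/n\leq(1-\eta)c<c_*$. So its affinity is bounded away from zero. By Lemma \ref{lem:aux}, this remains true if we replace its planted law by the starred law built from $S\setminus T$. Now apply the following random map under both measures. Add each pair in $S$ which meets $T$ as an edge with probability $p$, call the resulting graph on $S$ by the name $F$, and output $F$, $G[U]$ and the sets $Y_K$ of the old components. Every old component is also a component of $G[S\setminus T]$. The two laws of the output are therefore exactly the laws of $(F,\Oc_0)$ under $\P^*$ and $\Q$. Hence there is $\rho_0>0$ such that, for large $n$,
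\[ \rho(\P^*,\Q;(F,\Oc_0))\geq3\rho_0. \]
By subadditivity of the square root, conditioning on \eqref{eq:bal} lowers this affinity by at most $\sqrt q/A$. So for large $A$,
\begin{equation}\label{eq:start}
\E_F\,\rho(\Oc_0)\geq2\rho_0.
\end{equation}

\emph{Typical $F$.} Call $F$ \emph{good} if it has at least $bn$ old copies, if $\nu(F)\leq A$, and if
\begin{equation}\label{eq:good}
\sum_{K\text{ new}}C_1^{|K|}\leq3C_1\eta n.
\end{equation}
The first condition holds with high probability, since at most $|T|$ copies are new. For \eqref{eq:good}, let $K(z)$ be the component of a vertex $z$. Counting trees through $z$ gives
\[ \Q(|K(z)|\geq j)\leq\binom{|S|}{j-1}j^{j-2}p^{j-1}\leq(esc)^{j-1}. \]
Thus $\E\, C_1^{|K(z)|}\leq2C_1$, and the contribution of components larger than $j$ tends to zero with $j$, uniformly in $n$. For each fixed $j$, one edge changes the number of $z\in T$ with $|K(z)|=j$ by at most $2j$, so this number has variance $O(n)$. Apply Chebyshev's inequality to the small components and Markov's inequality to the rest. We find that $\sum_{z\in T}C_1^{|K(z)|}\leq3C_1\eta n$ with high probability, which implies \eqref{eq:good}. Since $\nu(F)$ is tight, we may fix $A\geq\sqrt{2q}$ so that, for large $n$, \eqref{eq:start} holds and $F$ is good with probability at least $1-\rho_0$.

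\emph{Interpolation.} Fix a good $F$. For $t\in[0,1]$, obtain a random view $\Oc_t$ from $\Oc_0$ by blurring each old copy with probability $t$ and showing each new tree with probability $t$, all independently. Let $g(t)=\E\,\rho(\Oc_t)$, the average being over these choices. Differentiating in each choice separately gives
\[ g'(t)=\sum_{K\text{ old copy}}\E\left[\rho(\Oc_t^\bl)-\rho(\Oc_t^\sh)\right]-\sum_{K\text{ new tree}}\E\left[\rho(\Oc_t^\om)-\rho(\Oc_t^\sh)\right]. \]
There are between $bn$ and $n$ old copies. By Lemma \ref{lem:one}, \eqref{eq:good} and the choice of $\eta$,
\[ g'(t)\geq\left(\frac b{C_1}-3C_1\eta\right)n\,\E\,\Psi(\Oc_t)-C_A\,g(t)\geq-C_A\,g(t). \]
Hence $\rho(\Oc_1)\geq e^{-C_A}\rho(\Oc_0)$.

The only components omitted in $\Oc_1$ are new ones containing a cycle. By Lemma \ref{lem:one}(i), showing them all costs a factor of at most $C_1^A$. The resulting view, together with $F$, determines $\overline G$. Averaging over good $F$ and using \eqref{eq:start}, we obtain
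\[ \rho(\P^A,\Q;\overline G)\geq e^{-C_A}C_1^{-A}\rho_0. \]
As $\P^A\leq2\P^*$, the affinity under $\P^*$ is also bounded away from zero. Lemma \ref{lem:aux} transfers this to $\P$.
\end{proof}

It remains to find, for each problem, a pattern whose switches it cannot see.

\begin{lem}\label{lem:periodic}
Finite-range optima and indicators of monadic second-order properties are periodic.
\end{lem}

\begin{proof}
Consider a finite-range optimum. Form the directed graph on $\Sigma^{2r}$ which has, for each word of length $2r+1$, an arc from its first $2r$ letters to its last $2r$ letters. The weight of this arc is the value of $\phi$ on the path labelled by the word and rooted at its centre. Let $M_j(\alpha,\beta)$ be the largest weight of a walk with $j$ steps from $\alpha$ to $\beta$. The directed graph is strongly connected. The cyclicity theorem of max-plus algebra \cite[Chapter 3]{BCOQ92} says that there are then $h$, $j_0$ and $\mu$ such that
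\[ M_{j+h}(\alpha,\beta)=M_j(\alpha,\beta)+\mu\qquad\text{for all $\alpha,\beta$ and all }j\geq j_0. \]
Let $z_1,\dots,z_L$ be a bare path with $L>4r+j_0$. The balls around $z_{r+1},\dots,z_{L-r}$ are subpaths of it. Every other ball meets the path only in its first and last $2r$ vertices, and is unaffected when the path is lengthened in the middle. Therefore
\[ f(G)=\max_{\alpha,\beta}\big(D(\alpha,\beta)+M_{L-2r}(\alpha,\beta)\big), \]
where $D$ does not depend on the length of the path. Lengthening it by $h$ adds $\mu$.

For a monadic second-order sentence we use the composition theorem (see \cite{CE12}). Graphs with two terminals fall into finitely many classes, and exchanging a subgraph attached only at its terminals for one of the same class preserves the truth of the sentence. Two paths of different lengths, both at least two, must lie in the same class. Take $h$ to be the difference of their lengths, $L$ larger than both, and $\mu=0$.
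\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:periodic} all the $f_i$ are periodic. Taking the largest $L$ and a common multiple of the periods, we may use the same $L$ and $h$ for all of them. Choose an odd $j>L$. The pattern is the path $z_1,\dots,z_{j+h+L+1}$, with
\[ x=z_1,\qquad y=z_j,\qquad y'=z_{j+h}. \]
In either position a switch has one vertex of degree three. From this vertex one bare path leads to $u$ and another leads to a leaf. Their numbers of vertices are $(j-1,L+h)$ in the first position and $(j-1+h,L)$ in the second. Up to isomorphism, both graphs arise by an $h$-fold subdivision from the graph in which these numbers are $(j-1,L)$. So each $f_i$ takes the same value on both.

Changing one switch at a time, we see that $(f_1,\dots,f_m)$ is a function of $\overline G$. The theorem follows from Theorem \ref{thm:key} and Lemma \ref{lem:means}.
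\end{proof}

The pattern in this proof depends on the payoffs. For Theorem \ref{thm:part}(a) we need one pattern which works for all weights on pairs of $k$ colours. Take three paths from a common vertex $o$, of lengths $8k+2$, $4k$ and $4k+2$, ending at $x$, $y$ and $y'$ respectively. Let $\Gamma$ and $\Gamma'$ be the trees obtained by adding the edges $J_{uv}$ and $J'_{uv}$. Each consists of a path from $u$ to $v$, which we call the \emph{spine}, and a path hanging from $o$, which we call the \emph{tail}.

\begin{lem}\label{lem:fold}
Fix colours in $[k]$ for $u$ and $v$. The edge-count matrices of all extensions to $\Gamma$, and those of all extensions to $\Gamma'$, have the same convex hull.
\end{lem}

\begin{proof}
Call a colouring \emph{settled} if there are colours $\alpha,\beta$, possibly equal, such that every edge has end colours $\alpha$ and $\beta$, except perhaps the first $4k$ and last $4k$ edges of the spine. Move two edges from the end of the tail into the spine just after $o$. This turns a settled colouring of $\Gamma$ into a settled colouring of $\Gamma'$ with the same matrix, and the move can be reversed. It is therefore enough to show that, in each tree, any real weights on unordered pairs of colours have a settled colouring of maximum total weight.

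The colours along a path form a walk on $[k]$. By deleting closed subwalks of even length, we can \emph{shorten} any walk to fewer than $2k$ steps, keeping its endpoints and the parity of its length. Suppose we have a walk from the colour of $u$ to $\alpha$ and a walk from $\alpha$ to the colour of $v$. Suppose that each has at most $4k$ steps and that their total length has the parity of the spine. Placing them at the two ends of the spine, and alternating $\alpha,\beta$ everywhere else, gives a settled colouring.

Take an optimal colouring. Let $w^*$ be the largest weight of one of its edges, and let $w^*-\theta$ be the largest weight on the spine. The \emph{deficit} of an edge is $w^*$ minus its weight. Let $D$ be the total deficit of the tail.

Suppose first that $D\geq(4k+2)\theta$. Let $\alpha,\beta$ be the colours of a heaviest edge of the spine. Cut the spine at the $\alpha$-end of this edge, shorten the two walks, and form the settled colouring. The weight of the spine does not decrease. The new tail has deficit at most $(4k+2)\theta\leq D$.

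Otherwise $\theta>0$, so an edge of weight $w^*$ lies in the tail. Let $\alpha,\beta$ be its colours. Shorten the walks from $u$ to $o$, from $o$ to $v$, and from $o$ to the $\alpha$-end of this edge. Append the third walk to the first, and prepend its reversal to the second. Form the settled colouring from these two walks. At least $4k+2$ steps have been deleted from the spine, each with deficit at least $\theta$. The third walk has deficit at most $D$ and is now used twice, while the alternating edges have no deficit. The total deficit thus changes by at most $D-(4k+2)\theta<0$. In both cases a settled colouring is at least as good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:part}]
We use a different pattern for each part and take the smaller $\epsilon$.

(a) Use the pattern of Lemma \ref{lem:fold}. Fix the colours of all vertices outside the switches. The attainable matrices then form a translate of a Minkowski sum of bounded sets, one for each switch. By Lemma \ref{lem:fold}, the convex hull of this sum does not depend on the positions of the switches. By the Shapley--Folkman lemma, a sum of uniformly bounded sets in a fixed dimension is within bounded Hausdorff distance of its convex hull. Taking the union over the outside colours, we conclude that $\Mc_k(G)$ and $\Mc_k(H)$ are within distance $O_k(1)$ whenever $\overline G=\overline H$.

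For a fixed matrix $X$, let $f_X(G)$ be the distance from $nX$ to $\Mc_k(G)$ in the maximum norm. This function is $1$-Lipschitz. By Theorem \ref{thm:key} and Lemma \ref{lem:means}, $(f_X(G)-f_X(H))/n\to0$ in probability when $G\sim\P$ and $H\sim\Q$. With high probability both $\Mc_k(G)/n$ and $\Mc_k(H)/n$ lie in $[0,c]^{k\times k}$. Their Hausdorff distance is then the supremum of $|f_X(G)-f_X(H)|/n$ over $X$ in this cube. Letting $X$ run over an arbitrarily fine finite net proves (a).

(b) Let the pattern be a single edge, with $x=y$ at one end and $y'$ at the other. Given a bisection, call a switch \emph{split} if its two vertices are on different sides. At least one of the three edges of a split switch is cut. For an unsplit switch, the number of cut edges is the number of its neighbours $u,v$ on the other side. This number does not depend on the position of the switch, and its values for the two possible sides add up to $2$.

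Suppose that two switches are split. Place one entirely on each side, which preserves the balance. The two ways of doing so cut $4$ of their edges in total, so one of them cuts at most $2$ and is no worse than before. Hence some minimum bisection splits at most one switch. It follows that $|\m(G)-\m(H)|\leq1$ whenever $\overline G=\overline H$. Theorem \ref{thm:key} and Lemma \ref{lem:means} give (b).
\end{proof}

For the last theorem we need one result about the number $Z_q(G)$ of proper $q$-colourings.

\begin{prop}[Theorem 1.3 of \cite{CKM20}]\label{prop:ckm}
Let $q\geq3$ and $0<c<\cond(q)$. Under $\Q$, the ratio
\[ \frac{Z_q(G)}{q^n(1-1/q)^{|E(G)|}} \]
converges in distribution to an almost surely positive random variable.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:col}]
Take $\pi$ uniform and $\psi(i,j)=\frac q{q-1}\mathbf 1\{i\neq j\}$. This satisfies \eqref{eq:assume}, and every $\lambda_a$ equals $-1/(q-1)$. The likelihood ratio is
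\[ \frac{\P(G)}{\Q(G)}=q^{-n}(1-1/q)^{-|E(G)|}\sum_{\sigma\text{ proper}}\ \prod_{uv\notin E(G)}\frac{1-p\psi(\sigma_u,\sigma_v)}{1-p}. \]
Apply \eqref{eq:nonedge} with $S=[n]$. Because the $\lambda_a$ are negative, each product is bounded below by a positive constant when $|E(G)|\leq cn$, an event of high probability. So for $c<\cond(q)$, Proposition \ref{prop:ckm} shows that the affinity $\E_\Q\sqrt{\P(G)/\Q(G)}$ is bounded away from zero. Thus $c_*\geq\cond(q)$.

Being $q$-colourable is a monadic second-order property, and it always holds under $\P$. By Theorem \ref{thm:main}, there is $\epsilon>0$ such that its $\Q$-probability is bounded away from zero for every $c<c_*+\epsilon$. Achlioptas and Friedgut \cite{AF99} proved that there is a sequence $c_q(n)$ with the following property. For every fixed $\theta>0$, with high probability the random graph is $q$-colourable at degree $c_q(n)-\theta$ and is not $q$-colourable at degree $c_q(n)+\theta$. Therefore $\liminf c_q(n)\geq c_*+\epsilon$, and the theorem follows.
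\end{proof}

\section{Concluding remarks}
Our results are strict inequalities, and they do not locate the degree at which a given optimum begins to separate the models. In particular, Hirst's problem of finding that point for the minimum bisection is not solved here. The intervals we obtain are very short, since switches are exponentially rare in $c$. We expect the true gaps to be much larger, as predicted for the semidefinite relaxation in \cite{JMRT16}.

The interval in Theorem \ref{thm:main} depends on the problem, and we do not expect one interval to serve for all radii. For two communities, the robust algorithms of \cite{BMR21} and \cite{DdNS21} work at every degree above the Kesten--Stigum bound, but they use longer and longer walks as that bound is approached.

Finiteness of the payoffs matters in Lemma \ref{lem:periodic}, where it makes the directed graph strongly connected. Hard constraints alone are covered, being monadic second-order. Hard constraints combined with an objective are in general not covered. The length of the longest cycle, for example, is not periodic. We do not know whether some single problem with local hard constraints and a local objective detects all the way down to $c_*$. Nor do we know whether Theorem \ref{thm:part}(a) remains true when the sizes of the classes are recorded as well.

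Finally, the method relies on vertices of small degree and says nothing about regular block models. The answer may be different there. In the Sherrington--Kirkpatrick model, the boundary between the spin glass and ferromagnetic phases is vertical (see \cite{Pei26}), so lowering the temperature does not raise the threshold. It would be interesting to know whether the minimum bisection of a regular two-community model attains the Kesten--Stigum bound exactly.

\begin{thebibliography}{KMRSZ07}

\bibitem[AF99]{AF99} D. Achlioptas and E. Friedgut. A sharp threshold for $k$-colorability. \emph{Random Structures \& Algorithms}, 14, 1999.

\bibitem[AG91]{AG91} M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{Journal of Statistical Physics}, 63, 1991.

\bibitem[AM03]{AM03} D. Achlioptas and C. Moore. Almost all graphs with average degree 4 are 3-colorable. \emph{Journal of Computer and System Sciences}, 67, 2003.

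\bibitem[BCOQ92]{BCOQ92} F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat. \emph{Synchronization and Linearity}. Wiley, 1992.

\bibitem[BF01]{BF01} H. L. Bodlaender and B. van Antwerpen-de Fluiter. Reduction algorithms for graphs of small treewidth. \emph{Information and Computation}, 167, 2001.

\bibitem[BMNN16]{BMNN16} J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In \emph{COLT}, 2016. arXiv:1607.01760.

\bibitem[BMR21]{BMR21} J. Banks, S. Mohanty, and P. Raghavendra. Local statistics, semidefinite programming, and community detection. In \emph{SODA}, 2021.

\bibitem[BR11]{BR11} B. Bollob\'as and O. Riordan. Sparse graphs: metrics and random models. \emph{Random Structures \& Algorithms}, 39, 2011.

\bibitem[CE12]{CE12} B. Courcelle and J. Engelfriet. \emph{Graph Structure and Monadic Second-Order Logic}. Cambridge University Press, 2012.

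\bibitem[CKLS24]{CKLS24} A. Coja-Oghlan, L. Krieg, J. C. Lawnik, and O. Scheftelowitsch. Bad local minima exist in the stochastic block model. arXiv:2407.17851, 2024.

\bibitem[CKM20]{CKM20} A. Coja-Oghlan, T. Kapetanopoulos, and N. M\"uller. The replica symmetric phase of random constraint satisfaction problems. \emph{Combinatorics, Probability and Computing}, 29, 2020. arXiv:1802.09311.

\bibitem[CKPZ18]{CKPZ18} A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Advances in Mathematics}, 333, 2018.

\bibitem[CZ12]{CZ12} A. Coja-Oghlan and L. Zdeborov\'a. The condensation transition in random hypergraph 2-coloring. In \emph{SODA}, 2012.

\bibitem[DdNS21]{DdNS21} J. Ding, T. d'Orsi, R. Nasser, and D. Steurer. Robust recovery for stochastic block models. In \emph{FOCS}, 2021. arXiv:2111.08568.

\bibitem[Hir19]{Hir19} J. Hirst. Optimal couplings between sparse block models. arXiv:1910.05442, 2019.

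\bibitem[JMRT16]{JMRT16} A. Javanmard, A. Montanari, and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. \emph{Proceedings of the National Academy of Sciences}, 113, 2016.

\bibitem[KMRSZ07]{KMRSZ07} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborov\'a. Gibbs states and the set of solutions of random constraint satisfaction problems. \emph{Proceedings of the National Academy of Sciences}, 104, 2007.

\bibitem[MNS15]{MNS15} E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[MPW16]{MPW16} A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In \emph{STOC}, 2016. arXiv:1511.01473.

\bibitem[MSS24]{MSS24} E. Mossel, A. Sly, and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.

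\bibitem[Pei26]{Pei26} Y. R. Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479, 2026.

\bibitem[Ste86]{Ste86} J. M. Steele. An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14, 1986.

\end{thebibliography}

\end{document}
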